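# Which Unseen Patterns Can a Trained Nonlinear Transformer Classify in Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) train a Transformer with softmax attention and a ReLU MLP on classification tasks built from $M$ orthogonal patterns. They state that it generalizes in context to linear combinations of these patterns whose coefficient sum $S$ is at least $1$. We determine which combinations it actually handles. For large $M$, we derive a closed form for the model returned by SGD on all four weight matrices, valid uniformly over all bounded prompts. Attention is amplified on the differences of the training patterns but not on their mean, by a factor that the MLP width $m$ determines. This produces a sharp threshold $m=\vartheta_cM^2$ with an explicit constant. Below it, every task formed by orthogonal patterns in the span is solved from long balanced prompts. Above it, some tasks have a class that is misclassified with probability tending to one. When $m\gg M^2$, the condition $S\ge1$ is neither necessary nor sufficient, and uniform success ends at $|S|=\sqrt{M/2}$. Randomizing the signs of the training patterns removes the failure. We also compute the loss after pruning any set of MLP neurons.

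## 1 Introduction

In in-context learning (ICL), a trained Transformer predicts the label of a query from labeled examples in its prompt (Garg et al., 2022). Li et al. (2024) introduced a model of ICL that keeps both softmax attention and a ReLU MLP. Each training task separates two of $M$ orthogonal patterns $\mu_1,\dots,\mu_M$. A test task may use new orthogonal patterns $\mu'_j=\sum_ik_{j,i}\mu_i$, and their out-of-domain guarantee assumes $S_j:=\sum_ik_{j,i}\ge1$.

This condition is restrictive. A full orthogonal basis of the span has $\sum_jS_j^2=M$, so it qualifies only if every $S_j$ equals $1$. A random basis therefore almost surely fails it. The condition also favors patterns close to the mean $\bar\mu=M^{-1}\sum_j\mu_j$, although training inputs never differ along $\bar\mu$. We therefore ask:

> *Exactly which combinations of its training patterns can the trained Transformer classify in context, and what decides this?*

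### 1.1 Major Contributions of This Work

1. **A closed form for the trained model.** We follow simultaneous SGD on $W_Q,W_K,W_V,W_O$ from the initialization of Li et al. (2024). We identify the returned function up to $o(1)$ on every bounded prompt.

2. **Sharp conditions for out-of-domain generalization.** We obtain a criterion in terms of the sums $S_j$ and an explicit width at which it starts to fail. This corrects the out-of-domain theorem of Li et al. (2024) and extends generalization to almost all bases of the span. Sign randomization extends it to all bases, using only $M$ training tasks.

3. **The exact cost of pruning.** All trained neurons have asymptotically equal magnitude, and the loss after pruning depends only on how many are removed.

| Work | Softmax | ReLU MLP | Trained weights | Out-of-domain result |
|---|---|---|---|---|
| Li et al. (2024) | ✓ | ✓ | $W_Q,W_K,W_V,W_O$ | stated for $S_j\ge1$ |
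| Bu et al. (2024) | ✓ | ✓ | blocks of $W_Q,W_K,W_O$ | sufficient conic condition |
| Deng et al. (2026) | ✓ | | one attention matrix | error formula; failure within the span |
| This work | ✓ | ✓ | $W_Q,W_K,W_V,W_O$ | sharp region, width threshold, remedy |

### 1.2 Related Work

**Out-of-domain ICL.** Zhang et al. (2024) show that trained linear attention is sensitive to covariate shift. Yoon and Yun (2026) relate its classification error to the isotropy of the class centers. Bu et al. (2024) prove generalization to conic combinations of concepts, with $W_V$ fixed and an MLP that reads only labels.

The closest work on the failure side is Deng et al. (2026). For softmax attention with a single trained matrix, as in Huang et al. (2023), they compute the out-of-distribution error and observe that a shift within the training span can reduce performance to chance. The possibility of failure within the span is thus known. We add the solution of the jointly trained attention–MLP model, the sharp thresholds, and the remedy.

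**Relative speeds of attention and output layers.** Vashisht and Ramaswamy (2026) show that faster query–key learning gives sharper attention. Han and Ghoshdastidar (2026) show that attention can lag the output layer. Both effects occur here, and we compute the resulting sharpness with its constants.

**Pruning.** Li et al. (2024) divide the trained neurons into large and small ones and state that the small ones can be removed. In our regime there are no small ones.

## 2 Problem Formulation

### 2.1 The Learning Model

A prompt $P$ consists of examples $p_n=(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, $n\in[l]$, and a query $p_q=(x_q,0)$ with label $z\in\{\pm1\}$. The last coordinate is the component along the unit label embedding, which is the only label direction that prompts use. The model is
$$
F(P)=\sum_{i=1}^m\frac{s_i}{m}\,\mathrm{Relu}\big((W_OW_V\bar p)_i\big),\qquad \bar p=(\bar x,\bar y)=\sum_{n=1}^l\omega_np_n .
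$$
Here $\omega$ is the softmax of the logits $p_n^\top W_K^\top W_Qp_q$. The matrix $W_V$ has $m_b$ rows, with $d+1\le m_b=O(d)$. The loss is $\max\{0,1-zF(P)\}$.

### 2.2 Training Algorithm

We use the initialization in Section 2.3 of Li et al. (2024).

- The first $d$ diagonal entries of $W_Q,W_K$ and all diagonal entries of $W_V$ equal $\delta\in(0,0.2]$. Their other entries are zero.
- The entries of $W_O$ are independent $\mathcal N(0,1/m)$ variables.
- The signs $s_i$ are independent, uniform, and not trained.

The output weights $\pm1/m$ are those of their main text and proofs; their Algorithm 1 prints $\pm1/\sqrt m$.

All four matrices are updated by SGD with step size $\eta\le1$ and fresh batches of size $B$. We return the first iterate $T$ whose expected loss on the training distribution is at most $\epsilon\in(0,1)$.

### 2.3 Generalization Evaluation and Model Pruning

We measure the hinge loss and the classification error $\Pr(zF\le0)$. Pruning a neuron deletes its term from $F$.

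## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Training amplifies differences of patterns.** The learned attention is larger on $\operatorname{span}\{\mu_i-\mu_j\}$ than on $\bar\mu$. The sum $S_j$ measures the component of $\mu'_j$ along $\bar\mu$, so large $|S_j|$ is the dangerous case.

**P2. Width controls the amplification.** A wider MLP learns more slowly, so attention trains for longer before the loss reaches $\epsilon$. The in-domain loss is the same at every width, but out-of-domain behavior changes at $m\asymp M^2$.

**P3. The MLP reads only the label.** It imposes no condition on $S_j$, and its neurons are nearly copies of two vectors.

### 3.2 The Modeling of Training Data and Tasks

**In-domain data and tasks.** There are $M$ relevant patterns $\mu_j$ and $M_2=\Theta(M)$ irrelevant patterns $\nu_k$. They are pairwise orthogonal with norm $\beta\ge1$, and $d=M+M_2$. An input is $\mu_j+\kappa\nu_k$, where $k$ and $\kappa\in[-K,K]$ are uniform and $K\le1/2$.

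Task $(a,b)$ gives $\mu_a$ the label $+1$ and $\mu_b$ the label $-1$. Inputs with any other pattern receive independent uniform labels.

A training prompt draws its task uniformly from a set $\mathcal T_{tr}$, and its query pattern uniformly from $\{\mu_a,\mu_b\}$. Each example independently has pattern $\mu_a$ or $\mu_b$ with probability $\alpha/2$ each, and otherwise a uniformly chosen other pattern. An example *matches* if it has the query's relevant pattern.

**Condition 3.1.**

1. $\mathcal T_{tr}$ consists of both orientations of the edges of a regular graph on $[M]$ of positive degree.
2. The normalized adjacency matrix $\Gamma$ of this graph satisfies $\|\Gamma-\mathbf 1\mathbf 1^\top/M\|\le M^{-\chi}$ for a fixed $\chi\in(0,1/2)$.

The set of all tasks qualifies. So do random regular graphs of degree $CM^{2\chi}$, with high probability (Tikhomirov and Youssef, 2019). Thus $O(M^{1+2\chi})$ tasks suffice.

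**Out-of-domain data and tasks.** An *out-of-domain family* is any set of orthogonal vectors $\mu'_j=\sum_ik_{j,i}\mu_i$ of norm $\beta$. We write $S_j=\sum_ik_{j,i}$. Its inputs may carry irrelevant components of bounded norm in $\operatorname{span}\{\nu_k\}$.

A *balanced test prompt* is sampled from such a family in the same way as a training prompt, with fixed $\alpha'\in(0,1]$ and length $l'\to\infty$. We take $\alpha'=1$ if the family has two patterns.

Throughout, $\alpha\in(0,1]$ and $\beta,\delta,K,\eta,\epsilon,\chi$ are fixed, and $M\to\infty$.

### 3.3 In-Domain and Out-of-Domain Generalization

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\mu_i-\mu_j\}$, and let $g_0=\delta^2\beta^2$. For $g\ge g_0$, define
$$
A(g)=\frac{g_0I+(g-g_0)\Pi}{\beta^2},\qquad
\psi(g)=\frac{\alpha(e^g-1)}{2+\alpha(e^g-1)},\qquad
\Phi(g)=\psi(g)\int_{g_0}^g\frac{\psi(s)}{s\,\psi'(s)}\,ds .
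$$
The function $\Phi$ increases from $0$ to $\infty$. Let $g_*$ be the solution of
$$
\Phi(g_*)=2\beta^2(1-\epsilon)\frac{\sqrt m}{M}. \tag{1}
$$

**Theorem 3.2 (The trained model).** There are constants $\gamma,C_0>0$ with the following property. Suppose Condition 3.1 holds and
$$
M^{5/3}\le m\le M^{2+\gamma},\qquad C_0\log M\le l\le M^{1/8},\qquad B\ge M^7 .
$$
Then, with probability $1-o(1)$, we have $T=\Theta(\sqrt m\log M)$, and the returned model satisfies
$$
F(P)=\frac{1-\epsilon}{\psi(g_*)}\cdot\frac{\sum_ny_n\exp(x_n^\top A(g_*)x_q)}{\sum_n\exp(x_n^\top A(g_*)x_q)}+o(1). \tag{2}
$$
The error is uniform over all prompts, of any length, whose input norms are bounded by a fixed constant. In particular, the loss is $\epsilon+o(1)$ on every in-domain task, seen or unseen.

The remaining results hold under these assumptions and on this event. For a query with pattern $\mu'_a$, the logit advantage of $\mu'_a$ over $\mu'_b$ in (2) is
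$$
\mathrm{Gap}(a,b)=g_*-(g_*-g_0)\frac{S_a(S_a-S_b)}{M}. \tag{3}
$$

**Theorem 3.3 (A sharp width threshold).** Suppose $m/M^2\to\vartheta\in[0,\infty)$, and put
$$
\vartheta_c=\left(\frac{\Phi\big((3+2\sqrt2)g_0\big)}{2\beta^2(1-\epsilon)}\right)^2 .
$$
Fix $\varrho>0$. Consider balanced test prompts for a task that separates $\mu'_a$ from $\mu'_b$, with query pattern $\mu'_a$. The classification error tends to $0$ if $\mathrm{Gap}(a,b)\ge\varrho$, and to $1$ if $\mathrm{Gap}(a,b)\le-\varrho$. Consequently:

1. If $\vartheta<\vartheta_c$, the error tends to $0$ uniformly over all out-of-domain families and tasks.
2. If $\vartheta>\vartheta_c$, some out-of-domain task has a class whose error tends to $1$.

For example, when $\alpha=1$ we have $\Phi(g)=\tanh(g/2)\int_{g_0}^gs^{-1}\sinh s\,ds$. With $\beta=3$ and $\delta=0.2$, this gives $\vartheta_c\approx0.010/(1-\epsilon)^2$.

The next theorem covers $m\asymp M^2\log M$, the width that Li et al. (2024) require.

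**Theorem 3.4 (Wide models).** Suppose $m/M^2\to\infty$. Fix $\varrho\in(0,1)$, and let the query have pattern $\mu'_a$.

1. Suppose $S_a(S_a-S_j)\le(1-\varrho)M$ for all $j\ne a$. Then the loss is $\epsilon+o(1)$ on every prompt in which at least a $\varrho$ fraction of the examples match. The hypothesis holds whenever $|S_a|\le(1-\varrho)\sqrt{M/2}$.
2. Suppose $S_a(S_a-S_b)\ge(1+\varrho)M$. Consider prompts for the task separating $\mu'_a$ from $\mu'_b$ that contain only these two patterns. The loss is $2-\epsilon+o(1)$ whenever at least a $\varrho$ fraction of the examples have pattern $\mu'_b$. If $|S_a|/\sqrt M$ has a limit in $(1/\sqrt2,1)$, such a pattern $\mu'_b$ exists for some $\varrho$.
3. There is a family with $S_a=\sqrt{M-1}$ and $S_b=1$ for which the following holds. On prompts with equally many copies of $\mu'_a$ and $\mu'_b$ and no irrelevant components, every iterate $t\le T$ has loss at least $1-\tanh(g_0/2)-o(1)$. If the matching fraction is instead a constant below $1/(1+e^{g_0})$, the returned model predicts the wrong label.

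**Remark 3.5 (Comparison with Li et al.).** A uniformly random orthogonal basis of the span has $\max_j|S_j|=O(\sqrt{\log M})$ with high probability. Part 1 then covers all of its tasks, so $S_j\ge1$ is not necessary.

The family in part 3 satisfies $S_j\ge1$, and the lower bound does not depend on $\epsilon$. Hence the $O(\epsilon)$ bound in their Theorem 3.4 cannot hold for all the patterns it admits. Their argument neglects cross terms of relative size $1/M$. These are the off-diagonal entries of $\Pi$, and for a pattern close to the direction of $\bar\mu$ they add up and cancel the diagonal.

The failure can be removed by *sign randomization*. For each training prompt, draw independent uniform signs $\varsigma_j$ and replace $\mu_j$ by $\varsigma_j\mu_j$ throughout that prompt.

**Theorem 3.6 (Generalization to the whole span).** Under sign randomization, Theorem 3.2 holds with $\Pi$ replaced by the projector onto $\operatorname{span}\{\mu_j\}$, and part 2 of Condition 3.1 is not needed. Every gap then equals $g_*$. The conclusion of Theorem 3.3(1) holds for every finite $\vartheta$. When $m/M^2\to\infty$, the conclusion of Theorem 3.4(1) holds for every out-of-domain family.

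For even $M$, a perfect matching supplies $M$ training tasks, the smallest number that Li et al. (2024) allow.

### 3.4 ICL With Model Pruning

**Theorem 3.7.** Pruning any set of $Rm$ neurons gives in-domain loss $\epsilon+(1-\epsilon)R+o(1)$. On the other hand, keep any one neuron of each sign and multiply both output weights by $m/2$. The resulting two-neuron model still satisfies (2).

Thus, in this regime, magnitude-based pruning has the same asymptotic hinge loss as random pruning.

## 4 The Mechanism of ICL by the Trained Transformer

### 4.1 Self-Attention Does Not Learn the Mean Pattern

Let $W(g)=\delta I+(\sqrt g/\beta-\delta)\Pi$, so that $W(g)^2=A(g)$. We pad these $d\times d$ matrices with zeros where needed.

**Proposition 4.1.** Without sign randomization, $W_K(\bar\mu,0)$ is exactly constant during training. At time $T$, both $W_K$ and $W_Q$ equal $W(g_*)+o(1)$ in operator norm.

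All training examples have the same inner product with $\bar\mu$. Changing $W_K$ along $\bar\mu$ therefore shifts all logits equally, and softmax ignores such a shift. Random signs make these inner products differ.

The constant $3+2\sqrt2$ in Theorem 3.3 is classical. It is the condition number at which a positive definite matrix can first turn a vector by $45^\circ$ (Gustafson, 1968).

### 4.2 Every MLP Neuron Reads the Label

**Proposition 4.2.** At time $T$, row $i$ of $W_OW_V$ equals $\frac{2(1-\epsilon)}{\psi(g_*)}s_ie_y^\top+o(1)$ in Euclidean norm, uniformly in $i$. Here $e_y$ is the label coordinate vector.

## 5 Conclusion

We solved the model of Li et al. (2024) for large $M$ and found its out-of-domain region. Failure comes from a direction that attention cannot learn, and it appears once the MLP is wide enough for attention to learn the other directions.

The results are asymptotic and we report no experiments. They do not describe the $M=6$ experiments of Li et al. (2024). We did not optimize the batch size or the ranges of $m$ and $l$. The location of the threshold depends on the output scale $1/m$ and on the common step size. Bounded-degree task sets without sign randomization remain open.

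## References

- Bu, D., Huang, W., Han, A., Nitanda, A., Suzuki, T., Zhang, Q., Wong, H.-S. (2024). Provably transformers harness multi-concept word semantics for efficient in-context learning. NeurIPS. arXiv:2411.02199.
- Deng, J., Sow, D., Lin, S., Liang, Y. (2026). Theory on attention dynamics for out-of-distribution in-context learning. arXiv:2609.36448.
- Garg, S., Tsipras, D., Liang, P., Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. NeurIPS.
- Gustafson, K. (1968). The angle of an operator and positive operator products. Bull. Amer. Math. Soc. 74.
- Han, Y., Ghoshdastidar, D. (2026). Training dynamics of transformers on unbounded inputs: Attention learning can lag output layer learning. arXiv:2610.20337.
- Huang, Y., Cheng, Y., Liang, Y. (2023). In-context convergence of transformers. arXiv:2310.05249.
- Li, H., Wang, M., Lu, S., Cui, X., Chen, P.-Y. (2024). How do nonlinear transformers learn and generalize in in-context learning? ICML. arXiv:2402.15607.
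- Tikhomirov, K., Youssef, P. (2019). The spectral gap of dense random regular graphs. Ann. Probab. 47.
- Vashisht, R., Ramaswamy, H. G. (2026). Faster query-key learning sharpens attention in self-attention models. ICML. arXiv:2608.06776.
- Yoon, D., Yun, C. (2026). Transformers can learn multiclass classification in-context: Isotropy governs generalization. arXiv:2612.12209.
- Zhang, R., Frei, S., Bartlett, P. L. (2024). Trained transformers learn linear models in-context. JMLR 25.

## Appendix A. Proof Sketch

Training has two phases. In the first, attention is nearly frozen. Each neuron is active on about half of the prompts whatever its label weight is, so all neurons move along the label direction at nearly the same speed.

In the second phase, neuron $i$ is active on a typical prompt exactly when $s_i=z$. The MLP then acts as a growing scalar gain on $\bar y$, and attention follows the curve $A(g)$. Comparing the growth of the gain with the growth of $g$ gives (1). We control the attention matrices in operator norm, which is what makes (2) valid out of domain.

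## Appendix B. Proofs of the Main Theorems

### B.1 Preliminaries

Put $\chi'=\frac12\min\{\chi,1/30\}$ and assume $\gamma\le\chi'$. Constants in $\lesssim$ do not depend on $M$, $t$ or $\gamma$. Unmarked norms are Euclidean or operator norms. We write $\langle\cdot\rangle$ for the average over neurons.

By rotation invariance, take $\mu_j=\beta e_j$ and $\nu_k=\beta e_{M+k}$. Rows of $W_K,W_Q$ beyond the $d$-th stay zero, so we treat both as $(d+1)\times(d+1)$ matrices. Write $A=W_K^\top W_Q$, and let $A_y$ be its label row.

**Typical prompts.** Let $\lambda_n=\exp(g_0\kappa_n\kappa_q\mathbb 1[k_n=k_q])$, and define
$$
\tau=\frac{\sum_{n\text{ matches}}\lambda_n}{\sum_n\lambda_n},\qquad
\rho=\frac{z\sum_n\lambda_ny_n}{\sum_n\lambda_n},\qquad
\mathcal G=\{|\tau-\alpha/2|+|\rho|\le c_0\}.
$$
From now on, $\mathbb E$ is expectation over a training prompt conditioned on $\mathcal G$. The *label flip*, which negates $z$ and all $y_n$, preserves this law by part 1 of Condition 3.1. Let $Y(g)=\mathbb E[z\bar y]$ when the attention matrix is $A(g)$.

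**Lemma B.1.** For small $c_0$ and large $C_0$, the following hold uniformly in $g\ge g_0$.

1. $\Pr(\mathcal G^c)\le M^{-3}$, $Y(g)=(1+o(1))\psi(g)$, and $Y'(g)=(1+o(1))\psi'(g)\asymp e^{-g}$.
2. If $\|A-A(g)\|=o(1)$, then on $\mathcal G$,
$$|z\bar y/\psi(g)-1|\le\epsilon/3,\qquad \omega_n\lesssim1/l,\qquad \omega_n|y_n-\bar y|\lesssim e^{-g}/l .$$
3. For $x=x_n$ or $x_q$, and for $x=\bar x$ under the hypothesis of part 2, we have $\|\mathbb Exx^\top\|\lesssim1/M$ and $\mathbb E|x^\top e_j|\lesssim1/M$. Every random vector $\Xi$ with $\|\Xi\|\le1$ satisfies $\|\mathbb E\,\Xi p_q^\top\|_F\lesssim M^{-1/2}$.

The gradient of $\mathbb E[z\bar y]$ with respect to $A$ is $H(A)=\mathbb E[z\sum_n\omega_n(y_n-\bar y)p_np_q^\top]$. Put $H_g=\beta^2Y'(g)\Pi/M$.

**Lemma B.2.** If $g\ge g_0$ and $\|A-A(g)\|=o(1)$, then
$$
\|H(A)-H_g\|\lesssim\frac{e^{-g}}M\|A-A(g)\|+M^{-1-\chi},\qquad |\mathbb E\bar y|\lesssim\frac{\|A-A(g)\|}{\sqrt M}.
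$$

**The updates.** Let $w_i$ be row $i$ of $\sqrt mW_O$. Write $W_V=(V,c)$, where $c$ is the label column. Put $r_i=V^\top w_i$, $v_i=c^\top w_i$ and $h=\eta/\sqrt m$. Then
$$\sqrt mF=f(\bar p):=\langle s_i\,\mathrm{Relu}(r_i^\top\bar x+v_i\bar y)\rangle .$$
Let $\mathbb 1_i$ indicate that neuron $i$ is active, so that $\nabla f=W_V^\top\langle s_i\mathbb 1_iw_i\rangle$. Let $\hat{\mathbb E}$ be the batch average with the factor $\mathbb 1[zF<1]$ inserted. Define
$$
\phi_i=\hat{\mathbb E}[z\mathbb 1_i\bar y],\qquad \xi_i=\hat{\mathbb E}[z\mathbb 1_i\bar x],\qquad
G=\hat{\mathbb E}\Big[z\sum_n\omega_n\big(\nabla f^\top(p_n-\bar p)\big)p_np_q^\top\Big].
$$
One SGD step is
$$
w_i^+=w_i+hs_i(\phi_ic+V\xi_i),\qquad c^+=c+h\langle s_i\phi_iw_i\rangle,\qquad V^+=V+h\langle s_iw_i\xi_i^\top\rangle, \tag{4}
$$
$$
W_K^+=W_K+hW_QG^\top,\qquad W_Q^+=W_Q+hW_KG. \tag{5}
$$

A superscript $0$ denotes a value at initialization. Put $Z=z\bar y$, $X=\bar x/Z$, and
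$$\Lambda_i(v)=\mathbb E\big[Z^0\,\mathbb 1[r_i^{0\top}X^0+v>0]\big].$$

**Lemma B.3.** With probability $1-o(1)$, the following hold for all $i$.

1. $\|W_O^0\|\le2$, $\|w_i^0\|\lesssim\sqrt M$ and $\|w_i^0\|_\infty\lesssim\sqrt{\log M}$. Also $|\langle s_i\rangle|\lesssim\sqrt{\log M/m}$ and $\|\langle w_i^0\rangle\|+\|\langle s_iw_i^0\rangle\|\lesssim M^{-1/3}$.
2. For all real $v,\iota$, we have $\Lambda_i(v+\iota)+\Lambda_i(-v+\iota)=Y(g_0)+O(|\iota|+M^{-1/3})$.
3. At each step $t\le M^2$ at which $zF<1$ on $\mathcal G$, replacing $\hat{\mathbb E}$ by $\mathbb E$ changes each entry of $\phi_i,\xi_i$ by $O(M^{-3})$. It changes each entry of $G$ by $O(M^{-3}\sup\|\nabla f\|)$.

We work on this event.

**The reference trajectory.** Define
$$
u=\langle s_iw_i\rangle,\qquad L=\tfrac12u^\top c,\qquad \pi=\langle\phi_i\rangle,\qquad N_t=\delta\prod_{t'<t}(1+h\pi_{t'}).
$$
Let $t_*$ be the first time at which $N_t\ge M^{0.18}$. Set $\sigma_t=\delta$ for $t\le t_*$, and
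$$
\sigma_{t+1}=\sigma_t\big(1+h\beta^2L_tY'(g_t)/M\big)\quad(t\ge t_*),\qquad g_t=\beta^2\sigma_t^2. \tag{6}
$$
Let $E_t$ be the largest operator-norm distance of $W_K^{(t')}$ or $W_Q^{(t')}$ from $W(g_{t'})$ over $t'\le t$. Call $t$ *regular* if every step $t'<t$ satisfies
$$
E_{t'}\le M^{-\chi'},\qquad g_0\le g_{t'}\le\log M,\qquad N_{t'}^2\le M^{1+\gamma},\qquad zF<1\text{ on }\mathcal G. \tag{7}
$$
At such steps $\|A-A(g)\|\lesssim\sigma E=o(1)$, so Lemmas B.1 and B.2 apply.

**Lemma B.4 (Updates of $W_O$ and $W_V$).** Let $t$ be regular. Then $\pi_{t'}=\psi(g_{t'})/2+o(1)$ for $t'<t$, and $ht\lesssim\log M$. At time $t$ we have $\sup\|\nabla f\|\lesssim N^2$. If $t\le t_*$, then $E_t\lesssim M^{-0.14}$. If $t\ge t_*$, then at time $t$,
$$
L=(1+o(1))\frac{N^2}8,\quad |v_i-2Ls_i|\lesssim NM^{1/6},\quad \|r_i\|_\infty\lesssim M^{1/5},\quad \|r_i\|\lesssim M^{1/2+\gamma}, \tag{8}
$$
$$
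|\langle v_i\rangle|\lesssim NM^{-1/30}+N^2\sigma E/\sqrt M. \tag{9}
$$
At each step $t'\in[t_*,t)$, we have $\mathbb 1_i=(1+s_iz)/2$ on $\mathcal G$.

Let $\mathcal I(g)=\Phi(g)/\psi(g)$.

**Lemma B.5 (Updates of $W_Q$ and $W_K$).** If $\gamma$ is small enough, every regular $t\ge t_*$ satisfies $E_t\le M^{-\chi'}$, $g_t\le\log M$, $0\le g_t-g_{t-1}=o(1)$, and
$$
\mathcal I(g_t)=(1+o(1))\frac{\beta^2(N_t^2-N_{t_*}^2)}{4M}. \tag{10}
$$

### B.2 Proof of Theorem 3.2 and Propositions 4.1 and 4.2

Time $0$ is regular. Let $t<T$ be regular. We show that (7) holds at $t$, so that $t+1$ is regular.

If $t<t_*$, then $|F|\lesssim N_t^2/\sqrt m=o(1)$ on bounded prompts, and (7) follows from Lemma B.4.

If $t\ge t_*$, Lemma B.5 gives the first two conditions. By (8) and $\sqrt m\ge M^{5/6}$, row $i$ of $W_OW_V$ is
$$
(r_i,v_i)/\sqrt m=2L_ts_ie_y/\sqrt m+o(1). \tag{11}
$$
Since $\langle s_i\rangle=o(1)$, every bounded prompt satisfies
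$$
F=(1+o(1))\,L_t\bar y/\sqrt m+o(1). \tag{12}
$$
Put $J_t=L_t\psi(g_t)/\sqrt m$. The event $\mathcal G^c$ contributes $o(1)$ to the loss, and the loss exceeds $\epsilon$. Lemma B.1(2) therefore gives $J_t(1-\epsilon/3)\le1-\epsilon+o(1)$. Hence $N_t^2\lesssim\sqrt m\le M^{1+\gamma/2}$. Moreover, on $\mathcal G$,
$$
zF\le\frac{(1-\epsilon)(1+\epsilon/3)}{1-\epsilon/3}+o(1)<1 .
$$
This proves (7). Thus every $t\le T$ is regular, and $T$ is finite because $N_t$ grows geometrically.

The loss at time $T$ is at most $\epsilon$, so $N_T^2\asymp\sqrt m$. It follows that $hT\asymp\log M$ and $T-1\ge t_*$. Equations (11) and (12) also hold at $T$, and $J_T=(1+o(1))J_{T-1}$. At both times the hinge is linear on $\mathcal G$, so the loss equals $1-J_t+o(1)$. By the definition of $T$, we get $J_T=1-\epsilon+o(1)$.

Now (8) and (10) give
$$\Phi(g_T)=(1+o(1))\,2\beta^2J_T\sqrt m/M=(1+o(1))\,\Phi(g_*).$$
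Since $\mathcal I'(g)\asymp e^g/g$, we have $(\log\Phi)'\ge\mathcal I'/\mathcal I\gtrsim1$. Therefore $g_T=g_*+o(1)$.

Together with $E_T\le M^{-\chi'}$ and $\sigma_T\lesssim\sqrt{\log M}$, this gives the operator-norm statement in Proposition 4.1, and $\|A-A(g_*)\|=o(1)$. Then (11) gives Proposition 4.2 and (12) gives (2). The main term of (2) is invariant under permutations of the $\mu_j$, which proves the in-domain claim.

Finally, $p_n^\top(\bar\mu,0)$ does not depend on $n$, and $\sum_n\omega_n(p_n-\bar p)=0$. Thus $G^\top(\bar\mu,0)=0$, and (5) leaves $W_K(\bar\mu,0)$ unchanged. ∎

### B.3 Proof of Theorem 3.3

We have $\mu_j'^\top A(g)\mu'_a=g\mathbb 1[j=a]-(g-g_0)S_jS_a/M$, which gives (3). The irrelevant components add a bounded term to each logit. Given the query, this term is independent of the example's relevant pattern and label.

Since $\vartheta<\infty$, $g_*$ converges, so all logits are bounded. Given the query, the terms $zy_n\exp(x_n^\top A(g_*)x_q)$ are bounded and i.i.d. Randomly labeled examples contribute zero to their mean. The mean is therefore $e^{\mathrm{Gap}(a,b)}-1$ times a positive factor bounded away from zero. Chebyshev's inequality and (2) prove the first assertion, uniformly over families.

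The pair $(S_a,S_b)/\sqrt M$ consists of two orthonormal coordinates of the unit vector along $\bar\mu$. It therefore ranges over the unit disc. The maximum of $x^2-xy$ on that disc is $(1+\sqrt2)/2$, so
$$
\min\mathrm{Gap}=\frac{\sqrt2-1}2\big((3+2\sqrt2)g_0-g_*\big).
$$
By (1), the limit of this expression is positive if $\vartheta<\vartheta_c$ and negative if $\vartheta>\vartheta_c$. ∎

### B.4 Proof of Theorem 3.4

Here $g_*\to\infty$ and $\psi(g_*)\to1$. In part 1, every gap is at least $\varrho g_*$, so $z\bar y\to1$. In part 2, the gap tends to $-\infty$, so $z\bar y\to-1$. Equation (2) gives the two losses.

Put $x=|S_a|/\sqrt M$. The largest possible value of $S_a(S_a-S_j)/M$ is $x(x+\sqrt{1-x^2})$. This is at most $\sqrt2x$, and it exceeds $1$ exactly when $1/\sqrt2<x<1$. This completes parts 1 and 2.

The pair in part 3 lies on the boundary of the disc, so such a family exists. It has $S_a(S_a-S_b)/M=1-O(M^{-1/2})$. Since $g_t\le\log M$, its gap is $g_0+o(1)$ at every $t\le T$. With matching fraction $\tau'$, we obtain
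$$
z\bar y=\frac{\tau'e^{g_0}-(1-\tau')}{\tau'e^{g_0}+(1-\tau')}+o(1).
$$
The main term is $\tanh(g_0/2)$ at $\tau'=1/2$, and it is negative for $\tau'<1/(1+e^{g_0})$. Before $t_*$ we have $F=o(1)$. From $t_*$ onward, (12) applies with $L_t\le(1+o(1))L_T$ and $L_T/\sqrt m\to1-\epsilon$. Both claims follow. ∎

### B.5 Proofs of Theorems 3.6 and 3.7

With sign randomization and the new $\Pi$, the weights under $A(g)$ are the same functions of the matches and the $\lambda_n$ as before. The moment bounds and the label flip are unchanged. The only other place where the form of $\Pi$ enters Theorem 3.2 is Lemma B.2, whose proof treats both cases. That lemma is also the only place where the spectral condition is used. So (2) holds. Now $A(g_*)$ is scalar on $\operatorname{span}\{\mu_j\}$, every gap equals $g_*\ge g_0$, and Sections B.3 and B.4 give Theorem 3.6.

For Theorem 3.7, let $m_\pm$ be the numbers of retained neurons of each sign. By Proposition 4.2 and Lemma B.1, the pruned model has $zF=2(1-\epsilon)(m_z/m)\,z\bar y/\psi(g_*)+o(1)<1$ on $\mathcal G$. The label $z$ is uniform, and the conditional mean of $z\bar y$ given $z$ is $\psi(g_*)+o(1)$. The loss is therefore $1-(1-\epsilon)(1-R)+o(1)$. The two-neuron claim follows from Proposition 4.2 and $\mathrm{Relu}(y)-\mathrm{Relu}(-y)=y$. ∎

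## Appendix C. Proofs of Key Lemmas

### C.1 Proof of Lemma B.1

Given the task and query, the examples are i.i.d. Each matches with probability $\alpha/2$ and has a label of mean zero. The factor $\lambda_n\asymp1$ is independent of both. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le M^{-3}$ and $\mathbb E(|\tau-\alpha/2|+|\rho|)=o(1)$.

Under $A(g)$, the weight $\omega_n$ is proportional to $\lambda_ne^{g\mathbb 1[n\text{ matches}]}$. Hence
$$
z\bar y=\frac{\tau(e^g-1)+\rho}{1+\tau(e^g-1)},\qquad \partial_g(z\bar y)=\frac{(1-\rho)\tau e^g}{(1+\tau(e^g-1))^2}.
$$
On $\mathcal G$, these equal $\psi(g)$ and $\psi'(g)$ up to factors $1+O(|\tau-\alpha/2|+|\rho|)$, uniformly in $g\ge g_0$. This proves part 1. For small $c_0$, it also proves the first bound of part 2 at $A(g)$, with $\epsilon/4$ in place of $\epsilon/3$.

Matching weights are $O(1/l)$ and the other weights are $O(e^{-g}/l)$. A matching example thus has $|y_n-\bar y|\lesssim e^{-g}$. An $o(1)$ change in $A$ multiplies each weight by $1+o(1)$. This proves part 2.

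The pattern indices of each input are marginally uniform, and $\Pr(\mathcal G)\ge1/2$. This gives the moment bounds for $x_n$ and $x_q$. Convexity and $\omega_n\lesssim1/l$ extend them to $\bar x$. Finally, Cauchy–Schwarz gives $\|\mathbb E\,\Xi_jp_q\|^2\lesssim\mathbb E\,\Xi_j^2/M$, and we sum over $j$. ∎

### C.2 Proof of Lemma B.2

**The gradient at $A(g)$.** The label column of $H$ is always zero. The label row vanishes whenever $A_y=0$, by the label flip.

Negating $\nu_k$ throughout a prompt preserves its law and its weights. So row and column $M+k$ vanish off the diagonal. Their diagonal entry is $O(M^{-2})$, because a nonzero contribution requires $k_n=k_q=k$.

For the relevant block, condition on the query having pattern $a$ and the task's other pattern being $b$. Let $\theta_j$ be the conditional mean of $z\sum\omega_n(y_n-\bar y)$, where the sum runs over examples with pattern $j$. Then $\theta_a=Y'(g)$, $\sum_j\theta_j=0$ and $\sum_j|\theta_j|\le2$. By symmetry, all $j\notin\{a,b\}$ share a value $\theta_o=O(1/M)$, and the three values do not depend on the task. The block is therefore
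$$
\frac{\beta^2}M\big[(\theta_a-\theta_o)I+(\theta_b-\theta_o)\Gamma+\theta_o\mathbf 1\mathbf 1^\top\big].
$$
Replacing $\Gamma$ by $\mathbf 1\mathbf 1^\top/M$ costs $O(M^{-1-\chi})$ and gives $\beta^2(\theta_a-\theta_o)\Pi/M$.

Under sign randomization, negating $\mu_j$ also preserves the law and the weights. The block is then exactly $\beta^2Y'(g)I/M$ for every regular graph. In both cases, $\|H(A(g))-H_g\|\lesssim M^{-1-\chi}$.

**Perturbation.** Put $\iota=\|A-A(g)\|$. Differentiating the softmax and using Lemma B.1(2) shows the following: if all logits move at rate at most $\iota'$, then $\omega_n(y_n-\bar y)$ moves at rate $O(\iota'e^{-g}/l)$. Along the segment from $A(g)$ to $A$ we have $\iota'\lesssim\iota$. For unit feature vectors $e,e'$, Cauchy–Schwarz gives
$$
|e^\top(H(A)-H(A(g)))e'|\lesssim\frac{\iota e^{-g}}l\sum_n\mathbb E|e^\top x_n|\,|e'^\top x_q|\lesssim\frac{\iota e^{-g}}M .
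$$

For the label row, compare $A$ with the matrix obtained by setting $A_y=0$. At that matrix, both the label row of $H$ and $\mathbb E\bar y$ vanish by the label flip. The logits differ by at most $|A_yp_q|$. Hence
$$
|e_y^\top H(A)e'|\lesssim e^{-g}\,\mathbb E|A_yp_q|\,|e'^\top x_q|\lesssim\frac{\iota e^{-g}}M,\qquad |\mathbb E\bar y|\lesssim\mathbb E|A_yp_q|\lesssim\frac\iota{\sqrt M}.\qquad∎
$$

### C.3 Proof of Lemma B.3

Part 1 follows from standard Gaussian and binomial tail bounds, using $\sqrt{M/m}\le M^{-1/3}$.

For part 2, note that $r_i^0\sim\mathcal N(0,\delta^2I)$ and $\|X^0\|\asymp1$ on $\mathcal G$. The mean $\bar\Lambda$ of $\Lambda_i$ over $r_i^0$ is therefore $O(1)$-Lipschitz, and it satisfies $\bar\Lambda(v)+\bar\Lambda(-v)=Y(g_0)$.

A given coordinate of $X^0$ is nonzero with probability $O(l/M)$. So changing one coordinate of $r_i^0$ changes $\Lambda_i(v)$ by $O(l/M)$. McDiarmid's inequality and $l\le M^{1/8}$ give
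$$\Pr\big(|\Lambda_i(v)-\bar\Lambda(v)|>M^{-1/3}\big)\le2\exp(-\Omega(M^{1/12})).$$
Take a union bound over $i$ and over $v\in M^{-1}\mathbb Z\cap[-M,M]$. Both functions increase from $0$ to $Y(g_0)$, so the bound $O(M^{-1/3})$ extends to all $v$.

Part 3 follows from Hoeffding's inequality for each fresh batch, $B\ge M^7$, a union bound, and $\Pr(\mathcal G^c)\le M^{-3}$. ∎

### C.4 Proof of Lemma B.4

Put $\tilde w_i=w_i-s_iu$ and $\zeta=\max_i|\phi_i-\pi|$. Since $\langle s_i\tilde w_i\rangle=0$, equation (4) gives
$$
u^+=u+h\big(\pi c+V\langle\xi_i\rangle\big),\qquad c^+=c+h\big(\pi u+\langle s_i(\phi_i-\pi)\tilde w_i\rangle\big),
$$
$$
\tilde w_i^+=\tilde w_i+hs_i\big((\phi_i-\pi)c+V(\xi_i-\langle\xi_j\rangle)\big).
$$
Let $N_t^-=\delta\prod_{t'<t}(1-h\pi_{t'})$. The vectors $c^*=\frac12(N+N^-)e_y$ and $u^*=\frac12(N-N^-)e_y$ solve the first two recursions with their last terms removed. Define
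$$D=\|c-c^*\|+\|u-u^*\|,\qquad U=\max_i\|\tilde w_i-w_i^0\| .$$
Both are $O(M^{-1/3})$ initially.

We use induction on $t$. Assume the lemma at earlier times, and assume that all earlier steps satisfy
$$D\le N,\qquad U\le1,\qquad \pi\ge\psi(g_0)/4. \tag{13}$$
For each fixed $a>0$, geometric growth gives $\sum_{t'<t}hN_{t'}^a\lesssim N_t^a$ and $\sum_{t'<t}hN_{t'}^{-a}\lesssim1$. It also gives $ht\lesssim\log M$, so $t\le M^2$. Note that $N_t^2\lesssim M^{1+\gamma}$.

**(a) Basic bounds.** If all $|\theta_i|\le1$, then (13) and $\|W_O^0\|\le2$ give $\|\langle\theta_i\tilde w_i\rangle\|\le3$ and $\|\langle\theta_iw_i\rangle\|\lesssim N$. Lemmas B.1 and B.3 give $\|\xi_i\|_\infty\lesssim1/M$. Summing (4), we obtain
$$
\max_j\|(V-V^0)e_j\|\lesssim N/M,\qquad\|V-V^0\|\lesssim N/\sqrt M. \tag{14}
$$
Wherever (13) holds, it follows that $\|\nabla f\|\lesssim N^2$ and $\|V\xi_i\|\lesssim M^{-0.4}$. Therefore
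$$
D^+\le(1+h\pi)D+Ch(\zeta+M^{-0.4}),\qquad U^+\le U+Ch(\zeta N+M^{-0.4}). \tag{15}
$$

**(b) Steps before $t_*$.** Lemmas B.1(3) and B.3(3) give $\|G\|_F\lesssim N^2/\sqrt M$. Here $\|W_K\|,\|W_Q\|\lesssim1$. Summing (5) shows that $W_K$, $W_Q$ and $A$ have each moved by $O(N^2/\sqrt M)$ in Frobenius norm. This proves $E_t\lesssim M^{-0.14}$ for $t\le t_*$.

Each logit has moved by $O(\|(A-A^0)p_q\|)$. Under $\mathbb E$, this quantity has $L^2$ norm $O(\|A-A^0\|_F/\sqrt M)=O(N^2/M)$. Since $Z\gtrsim1$, the same bound holds for $|Z-Z^0|$ and $\|X-X^0\|_1$.

By (13) and (14),
$$\|r_i-r_i^0\|\le\|V\|\,\|w_i-w_i^0\|+\|V-V^0\|\,\|w_i^0\|\lesssim N.$$
Using $\|\mathbb EXX^\top\|\lesssim1/M$, we conclude that
$$
\|r_i^\top X-r_i^{0\top}X^0\|_{L^2}\lesssim\frac N{\sqrt M}+\frac{N^2\sqrt{\log M}}M\lesssim\frac N{\sqrt M}.
$$
Put $\iota=(N/\sqrt M)^{2/3}$. By Chebyshev's inequality, this difference has absolute value less than $\iota$ except with probability $O(\iota)$.

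The pre-activation of neuron $i$ is $Z(r_i^\top X+zv_i)$. By the label flip, $z$ is uniform and independent of $(X^0,Z^0)$. Up to $O(\iota)$, the value $\phi_i$ thus lies between the two numbers $\frac12[\Lambda_i(v_i\pm\iota)+\Lambda_i(-v_i\pm\iota)]$. Lemma B.3(2) yields
$$
\phi_i=Y(g_0)/2+O(M^{-1/3}N^{2/3}). \tag{16}
$$

**(c) Steps in $[t_*,t)$.** By induction, (8) holds at these steps. Since $N\ge M^{0.18}$, both $NM^{1/6}$ and $M^{1/5}$ are $o(L)$. On $\mathcal G$ we have $Z\gtrsim1$ and $\|\bar x\|_1\lesssim1$. So the pre-activation has the sign of $s_iz$, that is, $\mathbb 1_i=(1+s_iz)/2$. By Lemmas B.2 and B.3,
$$
\phi_i=\tfrac12\mathbb E[z\bar y]+\tfrac12s_i\mathbb E\bar y+O(M^{-3}),\qquad\zeta\lesssim\sigma E/\sqrt M+M^{-3}. \tag{17}
$$

**(d) Closing the induction.** Equations (16) and (17) give $\pi=\psi(g)/2+o(1)$ and $\zeta\lesssim M^{-1/3}N^{2/3}$ at every step before $t$. Their derivation at a given step uses the lower bound on $\pi$ only at earlier steps. Also $\sigma$ is nondecreasing, because $L>0$ from $t_*$ onward. Summing (15) gives
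$$
D_t\lesssim M^{-1/3}N_t,\qquad U_t\lesssim M^{-1/30}+N_t\sigma_{t-1}E_{t-1}/\sqrt M=o(1). \tag{18}
$$
Here we used $M^{-1/3}N_{t_*}^{5/3}\asymp M^{-1/30}$. This reproduces (13). The constants in (14)–(18) depend only on the fixed bounds in (7) and (13), so they do not grow during the induction.

Now let $t\ge t_*$. The bound on $D$ gives $L=(1+o(1))N^2/8$. Next,
$$
|v_i-2Ls_i|=|\tilde w_i^\top c|\le|w_i^{0\top}c^*|+\|w_i^0\|D+U\|c\|\lesssim NM^{1/6}.
$$
By (14) and $\|w_i\|\lesssim\sqrt M+N$,
$$
\|r_i\|_\infty\lesssim\sqrt{\log M}+U+D+(\sqrt M+N)N/M\lesssim M^{1/5},\qquad\|r_i\|\le\|V\|\,\|w_i\|\lesssim M^{1/2+\gamma}.
$$
This proves (8). Finally, $\langle v_i\rangle=2L\langle s_i\rangle+\langle\tilde w_i\rangle^\top c$, so Lemma B.3(1) and (18) give (9). ∎

### C.5 Proof of Lemma B.5

**The scalar recursion.** At each step in $[t_*,t)$, equations (6) and (8) give
$$
g^+-g=(2+o(1))\frac{h\beta^2Lg\,\psi'(g)}M\asymp\frac{h\sigma^2N^2e^{-g}}M=o(1). \tag{19}
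$$
We have $\mathcal I'=\psi/(g\psi')$, and $\log\mathcal I'$ is Lipschitz on $[g_0,\infty)$. Therefore
$$\mathcal I(g^+)-\mathcal I(g)=(2+o(1))\,h\beta^2L\psi(g)/M.$$
Lemma B.4 gives $(N^+)^2-N^2=(8+o(1))\,hL\psi(g)$. Summing over steps proves (10). In particular $\mathcal I(g_t)\lesssim M^\gamma$, so $e^{g_t}\lesssim M^{2\gamma}$ and $g_t\le\log M$.

**Stability.** At these steps, $\mathbb 1_i=(1+s_iz)/2$ on $\mathcal G$. The label component of $\nabla f$ is therefore exactly $L+z\langle v_i\rangle/2$. Its feature components are $O(M^{1/5})$ by (8).

Up to the sampling error, $G-LH(A)$ thus has the form $\mathbb E\,\Xi p_q^\top$. By Lemma B.1(2), $\|\Xi\|\lesssim e^{-g}|\langle v_i\rangle|+M^{1/5}$. Lemmas B.1(3) and B.3(3) give
$$
\|G-LH(A)\|\lesssim\frac{e^{-g}|\langle v_i\rangle|+M^{1/5}}{\sqrt M}+\frac{N^2}{M^2}.
$$
Combining this with (9), Lemma B.2 and $N^2\le M^{1+\gamma}$, we obtain
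$$
\|G-LH_g\|\lesssim\frac{N^2e^{-g}\sigma}M\,E+M^{\gamma-2\chi'}.
$$

By (6), $W(g^+)=W(g)+hLW(g)H_g$, and $H_g$ is symmetric. Subtract this identity from (5). Using $\|W_K\|,\|W_Q\|\lesssim\sigma$ and (19), we find
$$
E^+\le\big(1+C(g^+-g)\big)E+Ch\sigma M^{\gamma-2\chi'} .
$$
We have $E_{t_*}\lesssim M^{-0.14}$, $\sigma\lesssim\sqrt{\log M}$ and $ht\lesssim\log M$. The discrete Grönwall inequality gives
$$
E_t\lesssim e^{Cg_t}M^{\gamma-2\chi'}\log^2M\lesssim M^{(2C+1)\gamma-2\chi'}\log^2M .
$$
The constant $C$ does not depend on $\gamma$. Choosing $\gamma<\chi'/(2C+1)$ gives $E_t\le M^{-\chi'}$ for all large $M$. ∎
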